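\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\scp}[2]{\left\langle #1,#2\right\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
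\DeclareMathOperator{\Span}{span}

\title{The cost of guaranteed upper bounds for operator norms from forward evaluations and inner products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies guaranteed upper bounds for the operator norm of a linear map $A\colon\RR^d\to\RR^m$. The methods we consider evaluate $A$ but not its adjoint, keep $s$ output vectors, and use these only through linear combinations and inner products, in exact arithmetic. We show that a method which never underestimates the norm returns at least $\nuc{A}/\sqrt{2sT+d}$ after $T$ evaluations, for every $A$, where $\nuc{A}$ is the nuclear norm. For $m\ge d$, $s\ge2$ and $1\le\alpha\le\sqrt d$, a guaranteed bound within a factor $\alpha$ of the norm takes $\Theta(d+d^2/(s\alpha^2))$ evaluations in the worst case, even if the guarantee only has to hold almost surely. If $\alpha^2$ is an integer, the number is $d^2/(2s\alpha^2)+\bigO(d)$. The main tool is a sharp inequality of Tur\'an type for positive semidefinite matrices under arbitrary linear constraints.
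\end{abstract}

\section{Introduction}

In this paper, we ask how many evaluations of a linear map $A\colon\RR^d\to\RR^m$ are needed to bound $\norm{A}$ from above with certainty. The setting comes from the work of Bresch, Lorenz, Schneppe and Winkler~\cite{BLSW}. First, one can compute $Av$ for any $v$, but there is no routine for the adjoint. Second, only a few output vectors can be kept at a time. Finally, these vectors are treated as elements of an abstract Hilbert space, so one may form linear combinations and inner products of them and nothing else.

The random search in~\cite{BLSW} obeys these rules with two output vectors. It produces unit vectors $v^n$ for which $\norm{Av^n}$ increases to $\norm{A}$ almost surely, so every iterate proves a lower bound for the norm. We determine what it costs to complement this by an upper bound, and how much additional storage helps.

\subsection{Motivation}

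\paragraph{Leading example: Stepsizes.}
The application behind~\cite{BLSW} is the choice of stepsizes in optimization. Gradient descent for $\frac12\norm{Ax-b}^2$ converges for stepsizes below $2/\norm{A}^2$, and primal-dual methods have similar conditions. To verify such a condition one needs a number $U\ge\norm{A}$, and $(U/\norm{A})^2$ is the factor lost in the stepsize. The values $\norm{Av^n}$ err on the other side. A small residual in the eigenvalue equation does not settle the matter either, since the residual vanishes at every right singular vector.

\paragraph{A toy example: Blocks of columns.}
Split the columns of $A$ into $k$ blocks $A_1,\dots,A_k$ of about equal size. Then
\begin{equation}\label{eq:block}
\norm{A}^2=\norm[\Big]{\sum_{j=1}^kA_jA_j^*}\le\sum_{j=1}^k\norm{A_j^*A_j}\le k\norm{A}^2 .
\end{equation}
Hence about $d^2/(2k)$ inner products of columns give an upper bound within a factor $\sqrt k$. This familiar estimate looks wasteful. It uses only coordinate vectors, it does not adapt to $A$, and it makes no attempt to find a leading singular vector. We will see that its worst case cannot be improved, not even in the leading constant.

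\subsection{Related work}

The method of~\cite{BLSW} was extended to generalized Rayleigh quotients in~\cite{BMSS}, and linear convergence under a spectral gap was proved in~\cite{BM}. These results concern approximation from below. Upper bounds that are allowed to fail with a small probability follow from the power and Lanczos methods~\cite{KW} or from random probing, see~\cite{NRRS} and the references there.

Halikias, Hochstenbach and Townsend~\cite[Prop.~4.5]{HHT} observe that fewer than $d$ forward evaluations are consistent with an arbitrarily large norm. A lower bound of order $d$ for transpose-free solvers of linear systems is proved in~\cite{DEM}. Without a storage restriction one cannot go further, because $d$ evaluations reveal $A$.

An inner product $\scp{Ax}{Ax'}$ is a linear measurement of $A^*A$, and the query complexity of such measurements has been studied in~\cite{RWZ,NSW,KaW}. Nonadaptive linear sketches that estimate the norm of a $d\times d$ matrix within a factor $\alpha$, with constant probability, need $\Omega(d^2/\alpha^4)$ measurements~\cite{LW}. Deterministic lower bounds for the largest singular value are given in~\cite{BDMRSW} for algorithms that read single entries of a matrix with bounded entries.

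The closest results come from graph theory and semidefinite programming. Suppose that a positive semidefinite $d\times d$ matrix is known to agree with the identity on the diagonal and on the $e$ edges of a graph. Its largest possible norm is the Lov\'asz number of the graph~\cite{Lovasz}, which is at least $d^2/(d+2e)$ by Tur\'an's theorem on independent sets~\cite{Turan}. Duan, Severini and Winter~\cite{DSW} extended the Lov\'asz number to general linear constraints. There the argument with independent sets does not carry over, and Weaver's Tur\'an problem for operator systems~\cite{Weaver} concerns other parameters. For $\ell$ general constraints that include the trace, the rank bound of Barvinok and Pataki~\cite{Barvinok,Pataki} yields a consistent matrix of rank at most $\sqrt{2\ell}$, and hence of norm at least $d/\sqrt{2\ell}$. This is the best general estimate that we know of, and it leads to about $d^2/(2s\alpha^4)$ evaluations. We replace $d/\sqrt{2\ell}$ by $d(d+2)/(2\ell+d)$, and the identity by an arbitrary positive semidefinite matrix.

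Our proof integrates an exponential weight over a convex cone, as in the characteristic function of a cone~\cite{Vinberg}. Integration by parts on slices of the positive definite cone has been used for oracle lower bounds in~\cite{Dorn}. There the slices consist of matrices that agree with the measurements, whereas we integrate over the span of the measurements. The change of measure in Section~\ref{sec:spectrum} is of the kind used in adaptive data analysis~\cite{Dwork}.

\subsection{Contribution}

Consider methods that keep $s$ output vectors, make $T$ evaluations and return a number $U$. We prove the following.
\begin{itemize}
\item If a method never underestimates the norm, then for \emph{every} $A$
\[
U^2\ge\frac{\nuc{A}^2+2\fro{A}^2}{2sT+\rank A}.
\]
If $U\ge\norm{A}$ is only required almost surely and $m\ge d$, this holds almost surely for almost every $A$ (Theorem~\ref{thm:instance}).

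\item For $m\ge d$, $s\ge2$ and $1\le\alpha\le\sqrt d$, the guarantee $\norm{A}\le U\le\alpha\norm{A}$ costs $\Theta(d+d^2/(s\alpha^2))$ evaluations. If $\alpha^2$ is an integer or less than $2$, the cost is
\[
\frac{d^2}{2s\lfloor\alpha^2\rfloor}+\bigO(d)
\]
(Corollary~\ref{cor:worst} and Theorem~\ref{thm:upper}). These statements do not limit the number of stored scalars. For $\alpha>1$, the optimal order is attained almost surely with $\bigO(s\max(m,d))$ stored numbers in total (Proposition~\ref{prop:storage}).

\item For $m\ge d\ge2$, $s\ge2$ and $T\ge4d$, prescribe the singular values of $A$ up to errors $\norm{A}/d$. The best guaranteed bound on this class, in root mean square, is $\fro{A}\sqrt{d/(2sT)}$, up to a factor $1+\bigO(d/T)$ and an additive term $\bigO(\norm{A}\sqrt{\log d})$ (Theorem~\ref{thm:spectrum}).
\end{itemize}
All results assume exact arithmetic. The lower bounds do not cover methods that inspect the coordinates of an output vector or reuse it as an input.

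\subsection{Notation}

We write $\sigma_1\ge\dots\ge\sigma_d\ge0$ for the square roots of the eigenvalues of $A^*A$, so that $\norm{A}=\sigma_1$, $\fro{A}^2=\sum_i\sigma_i^2$ and $\nuc{A}=\sum_i\sigma_i$. The space $\cS^d$ of real symmetric $d\times d$ matrices has dimension $N\coloneqq d(d+1)/2$ and carries the inner product $\scp{X}{Y}=\tr(XY)$. Integrals over its affine subspaces refer to the induced Lebesgue measure. The relations $X\succeq Y$ and $X\succ Y$ mean that $X-Y$ is positive semidefinite and positive definite, respectively. For a subspace $L\subset\cS^d$ and $M\succeq0$ we set
\[
\cC_L(M)\coloneqq\{X\succeq0\mid X-M\in L^\perp\},\qquad
\vartheta_L(M)\coloneqq\sup_{X\in\cC_L(M)}\norm{X}.
\]
Thus $\cC_L(M)$ consists of the positive semidefinite matrices that the measurements in $L$ cannot tell from $M$. The standard basis vectors are $e_i$, and $(\cdot)_+$ is the positive part of a number or of a symmetric matrix. All implied constants are absolute.

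\section{Adjoint free upper bounds for $\norm{A}$}

A \emph{method with $s$ registers} holds vectors $w_1,\dots,w_s\in\RR^m$, initially zero, and has three operations:
\begin{enumerate}
\item Evaluate: choose $x\in\RR^d$ and overwrite some $w_i$ by $Ax$.
\item Combine: overwrite some $w_i$ by a linear combination of $w_1,\dots,w_s$.
\item Read: obtain one of the numbers $\scp{w_i}{w_j}$.
\end{enumerate}
After finitely many operations, of which at most $T\ge1$ are evaluations, it returns $U\in[0,\infty]$. All its choices, including $U$, are Borel functions of a random seed $\omega$ and of the numbers read so far. It may store any number of scalars and input vectors, which only strengthens the lower bounds.

We call the method \emph{safe} if $U\ge\norm{A}$ for every $A\in\RR^{m\times d}$ and every seed. We call it \emph{almost surely safe} if $\PP(U\ge\norm{A})=1$ for every $A\in\RR^{m\times d}$.

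\begin{remark}[Stopping rules]
A method without a fixed budget can be cut off after $T$ evaluations and made to return $\infty$ if it asks for another one. This preserves both kinds of safety. Hence Theorem~\ref{thm:instance} below also holds when $T$ is the number of evaluations made in the run at hand.
\end{remark}

\subsection{Reduction to linear measurements}

A \emph{scheme of length} $\ell\le N$ reads from its input $M\in\cS^d$ the numbers
\[
y_t=\scp{Q_t}{M},\qquad t=1,\dots,\ell,
\]
and returns a Borel function $U(\omega,y)$. Here $Q_t\in\cS^d$ is a Borel function of $\omega,y_1,\dots,y_{t-1}$, and $Q_1,\dots,Q_\ell$ are always orthonormal. Safety of a scheme refers to the inputs $M=A^*A$.

\begin{lemma}\label{lem:reduction}
For every method with $s$ registers and $T$ evaluations there is a scheme of length $\ell=\min(sT,N)$ whose output on $A^*A$ equals the output of the method on $A$, for every $A$ and every seed.
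\end{lemma}
\begin{proof}
At any time we have $w_i=Ax_i$ with known vectors $x_i$. After an evaluation has changed $w_i$, we measure the $s$ numbers
\[
\scp{w_i}{w_j}=\scp{\tfrac12(x_ix_j^*+x_jx_i^*)}{A^*A},\qquad j=1,\dots,s.
\]
By induction the Gram matrix of the registers is always known, since a linear combination changes it in a known way. So the method can be simulated with at most $sT$ measurements. We skip those that depend linearly on earlier ones, orthonormalize the others, and append further measurements until there are exactly $\ell$.
\end{proof}

Fix a scheme and a seed. For $y\in\RR^\ell$ let $L(y)\coloneqq\Span(Q_1,\dots,Q_\ell)$ and
\[
\cE(y)\coloneqq\{X\in\cS^d\mid\scp{Q_t}{X}=y_t\text{ for }t=1,\dots,\ell\}.
\]
By induction on $t$, the affine space $\cE(y)$ is exactly the set of inputs that produce $y$. The $t$-th measurement cuts the affine space left by the earlier ones into parallel hyperplanes with unit normal $Q_t$. Applying Fubini's theorem $\ell$ times, we get for every Borel function $f\ge0$
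\begin{equation}\label{eq:slicing}
\int_{\cS^d}f(X)\dd X=\int_{\RR^\ell}\int_{\cE(y)}f(X)\dd X\dd y .
\end{equation}

The output of a safe scheme has to be valid for every operator that produces the observed $y$. The next lemma shows that almost sure safety has nearly the same effect.

\begin{lemma}\label{lem:as}
Let $m\ge d$ and consider an almost surely safe scheme. For almost every seed, almost every input $M\succ0$ satisfies $U^2\ge\vartheta_{L(y)}(M)$.
\end{lemma}
\begin{proof}
Since $m\ge d$, every $X\succ0$ equals $B^*B$ for some $B\in\RR^{m\times d}$. By Fubini's theorem, for almost every seed the inputs $X\succ0$ with $U^2<\norm{X}$ form a null set. Fix such a seed. By~\eqref{eq:slicing}, for almost every $y$ this set meets $\cE(y)$ in a null subset of $\cE(y)$. Again by~\eqref{eq:slicing}, almost every $M\succ0$ produces such a $y$.

For these $M$, the positive definite matrices in $\cE(y)$ form a relatively open set that contains $M$, and by convexity this set is dense in $\cC_{L(y)}(M)$. The output is constant on $\cE(y)$. Hence $U^2\ge\norm{X}$ holds for a dense set of $X\in\cC_{L(y)}(M)$, and by continuity for all of them.
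\end{proof}

\subsection{An inequality of Tur\'an type}

Our next goal is to bound $\vartheta_L(M)$ from below in terms of $\dim L$ and the spectrum of $M$. The first step is duality: if $\vartheta_L(M)$ is small, then every matrix $gg^*$ is dominated by some $Y\in L$ for which $\scp{M}{Y}$ is small. In the second step we shift a random element of $L$ by such a $Y$. The dimension of $L$ enters through homogeneity.

\begin{lemma}\label{lem:dual}
Let $M\succ0$ and $\vartheta_L(M)<\infty$. For every $g\in\RR^d$ there is $Y\in L$ with
\[
Y\succeq gg^*\qquad\text{and}\qquad\scp{M}{Y}\le\vartheta_L(M)\norm{g}^2 .
\]
In particular, $L$ contains a positive definite matrix.
\end{lemma}
\begin{proof}
The semidefinite program $\sup\{\scp{gg^*}{X}\mid X\in\cC_L(M)\}$ has the strictly feasible point $M$ and value at most $\vartheta_L(M)\norm{g}^2$. Its dual is
\[
\inf\{\scp{M}{Y}\mid Y\in L,\ Y\succeq gg^*\}.
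\]
By the conic duality theorem~\cite[Sec.~2.4]{BN}, the dual of a strictly feasible and bounded program is solvable and has the same value. For the last claim, add the matrices $Y$ for $g=e_1,\dots,e_d$.
\end{proof}

Under the assumptions of Lemma~\ref{lem:dual}, the set $K\coloneqq\{Z\in L\mid Z\succ0\}$ is a nonempty open convex cone in $L$. Let $(Z,h)$ be a random element of $K\times\RR^d$ with density proportional to
\begin{equation}\label{eq:density}
p(Z,h)\coloneqq\exp\Big(-\scp{M}{Z}-\tfrac12\scp{h}{Z^{-1}h}\Big).
\end{equation}
Integration over $h$ gives $(2\pi)^{d/2}(\det Z)^{1/2}e^{-\scp{M}{Z}}$. This is integrable over $K$, because $\scp{M}{Z}\ge\lambda_{\min}(M)\fro{Z}$ there. So the distribution is well defined, and given $Z$ we have $h\sim\cN(0,Z)$.

\begin{lemma}\label{lem:shift}
The pair $(Z,h)$ has the following properties.
\begin{enumerate}
\item[(i)] $\EE\scp{h}{Mh}=\dim L+d/2$.
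\item[(ii)] For every value of $h$ and every $Y\in L$ with $Y\succeq0$,
\[
\EE\big[\scp{Z^{-1}h}{YZ^{-1}h}\bigm| h\big]\le2\scp{M}{Y},
\]
where the conditional density of $Z$ is proportional to $p(\cdot,h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A change of variables shows for $\beta>0$ that
\[
\Phi(\beta)\coloneqq\int_K(\det Z)^{1/2}e^{-\beta\scp{M}{Z}}\dd Z=\beta^{-\dim L-d/2}\,\Phi(1).
\]
Therefore $\EE\scp{h}{Mh}=\EE\scp{M}{Z}=-\Phi'(1)/\Phi(1)=\dim L+d/2$.

(ii) For $t>0$ we have $K+tY\subset K$, and hence
\[
\int_Kp(Z+tY,h)\dd Z\le\int_Kp(Z,h)\dd Z .
\]
With $D_t\coloneqq\scp{h}{(Z^{-1}-(Z+tY)^{-1})h}\ge0$, this reads $\EE[e^{D_t/2}\mid h]\le e^{t\scp{M}{Y}}$. Jensen's inequality gives $\EE[D_t/t\mid h]\le2\scp{M}{Y}$. As $t\to0$, the quotient $D_t/t$ tends to $\scp{Z^{-1}h}{YZ^{-1}h}$, and Fatou's lemma proves the claim.
\end{proof}

We can now prove the inequality on which all our lower bounds rest.

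\begin{theorem}\label{thm:turan}
Let $M\succeq0$ have rank $r\ge1$ and let $L\subset\cS^d$ be a subspace with $\dim L\le\ell$. Then there is $X\in\cC_L(M)$ of rank at most $r$ with
\begin{equation}\label{eq:turan}
\norm{X}\ge\frac{(\tr M^{1/2})^2+2\tr M}{2\ell+r}.
\end{equation}
\end{theorem}
\begin{proof}
First let $r=d$. If $\vartheta\coloneqq\vartheta_L(M)$ is infinite, there is nothing to prove. Otherwise $\cC_L(M)$ is compact, the supremum $\vartheta$ is attained, and the two lemmas apply.

Fix $h$ and take $Y$ from Lemma~\ref{lem:dual} for $g=M^{1/2}h$. Lemma~\ref{lem:shift}(ii) gives
\[
\EE\Big[\scp{Z^{-1}h}{M^{1/2}h}^2\Bigm|h\Big]\le2\scp{M}{Y}\le2\vartheta\scp{h}{Mh}.
\]
The outer terms do not involve $Y$. We integrate them over $h$ and obtain from Lemma~\ref{lem:shift}(i)
\begin{equation}\label{eq:key}
\EE\scp{Z^{-1}h}{M^{1/2}h}^2\le\vartheta\,(2\ell+d).
\end{equation}

To bound the left-hand side from below, we condition on $Z$ instead. Then $h=Z^{1/2}z$ with $z\sim\cN(0,I_d)$, and
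\[
\scp{Z^{-1}h}{M^{1/2}h}=\scp{z}{Rz},\qquad R\coloneqq Z^{-1/2}M^{1/2}Z^{1/2}.
\]
The formula for fourth Gaussian moments and the inequality $\tr(RR^*)\ge\tr(R^2)$ yield
\[
\EE\big[\scp{z}{Rz}^2\bigm|Z\big]=(\tr R)^2+\tr(R^2)+\tr(RR^*)\ge(\tr R)^2+2\tr(R^2).
\]
Since $R$ is similar to $M^{1/2}$, the last expression equals $(\tr M^{1/2})^2+2\tr M$ for every $Z$. Together with~\eqref{eq:key} this proves~\eqref{eq:turan}.

If $r<d$, let the columns of $W\in\RR^{d\times r}$ be an orthonormal basis of the range of $M$. The first case, applied to $W^*MW$ and $W^*LW$, gives a matrix $X'\in\cS^r$. Then $X=WX'W^*\succeq0$ has the required rank and norm, and for $Q\in L$ we have
\[
\scp{Q}{X}=\scp{W^*QW}{X'}=\scp{W^*QW}{W^*MW}=\scp{Q}{M}.\qedhere
\]
\end{proof}

\begin{remark}[Complex matrices and operator systems]
Let $M\succ0$ be Hermitian and let $L$ be a real subspace of Hermitian matrices. Take $h\in\mathbb{C}^d$ and drop the factor $\frac12$ in~\eqref{eq:density}. Integration over $h$ now produces $\det Z$, so the right-hand sides in Lemma~\ref{lem:shift} become $\dim L+d$ and $\scp{M}{Y}$. A standard complex Gaussian vector satisfies $\EE|z^*Rz|^2=|\tr R|^2+\tr(RR^*)$, and the same proof gives
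\[
\vartheta_L(M)\ge\frac{(\tr M^{1/2})^2+\tr M}{\dim L+d}.
\]
For $M=I_d$ we find that the Lov\'asz number \cite[Eq.~(5)]{DSW} of every operator system $S\subset\mathbb{C}^{d\times d}$ is at least $d(d+1)/(\dim S+d)$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:instance}
Consider a method with $s$ registers and $T$ evaluations.
\begin{enumerate}
\item[(i)] If the method is safe, then for every $A\in\RR^{m\times d}$ and every seed
\begin{equation}\label{eq:instance}
U^2\ge\frac{\nuc{A}^2+2\fro{A}^2}{2sT+\rank A}.
\end{equation}
\item[(ii)] If the method is almost surely safe and $m\ge d$, then for Lebesgue almost every $A$ the bound~\eqref{eq:instance} holds almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
We pass to the scheme from Lemma~\ref{lem:reduction} and set $M=A^*A$, so that $\tr M^{1/2}=\nuc{A}$ and $\tr M=\fro{A}^2$. We may assume $A\ne0$.

(i) Take $X$ from Theorem~\ref{thm:turan} for $L=L(y)$. Since $\rank X\le\rank A\le m$, there is $B\in\RR^{m\times d}$ with $B^*B=X$. With the same seed, $B$ produces the same output as $A$. Safety on $B$ gives $U^2\ge\norm{X}$.

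(ii) By Lemma~\ref{lem:as} and Theorem~\ref{thm:turan}, for almost every seed the bound holds for almost every $M\succ0$. It is a Borel condition on $(\omega,M)$, so Fubini's theorem allows us to exchange the two quantifiers. Finally, preimages of null sets under $A\mapsto A^*A$ are null, because the Wishart distribution has a density for $m\ge d$.
\end{proof}

\begin{remark}[The exceptional set is needed]
It is shown in~\cite{BLSW} that for a uniformly random orthonormal pair $v,x$, the event $\scp{Av}{Ax}=0$ has probability zero unless $A^*A$ is a multiple of the identity. Return $\norm{Av}$ on this event and $\infty$ otherwise. This method is almost surely safe, has $s=T=2$, and is exact for every isometry, which violates~\eqref{eq:instance} for $d\ge3$. By Theorem~\ref{thm:instance}(ii), for $m\ge d$ such shortcuts exist only on null sets of operators.
\end{remark}

\begin{corollary}\label{cor:worst}
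Let $m\ge d$ and $\alpha\ge1$. Suppose that an almost surely safe method with $s$ registers and $T$ evaluations satisfies $\PP(U\le\alpha\norm{A})>0$ for every $A$. Then
\[
T\ge\max\Big\{d,\ \frac{d(d+2)}{2s\alpha^2}-\frac{d}{2s}\Big\}.
\]
If $\alpha<\sqrt2$, then also $T\ge d(d+1)/(2s)$.
\end{corollary}
\begin{proof}
For almost every $A$, both~\eqref{eq:instance} and $U\le\alpha\norm{A}$ hold for some seed. Letting $A^*A\to I_d$ along such operators gives $\alpha^2(2sT+d)\ge d(d+2)$.

Suppose that $T<d$. The method can then be simulated by a scheme that measures the compression of $M$ to a $T$-dimensional subspace containing all evaluation points, built up one dimension at a time. If $u\ne0$ is orthogonal to this subspace, then $M+tuu^*\in\cC_{L(y)}(M)$ for all $t>0$. Lemma~\ref{lem:as} and Fubini's theorem show that $U=\infty$ almost surely for almost every $M\succ0$, a contradiction.

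Finally, suppose that $sT<N$ and use the scheme from Lemma~\ref{lem:reduction}. There is $D\in L(y)^\perp$ with $\lambda_{\max}(D)=\norm{D}=1$. The matrix $M+\lambda_{\min}(M)D$ lies in $\cC_{L(y)}(M)$ and has norm at least $2\lambda_{\min}(M)$. As before we get $\alpha^2\norm{M}\ge2\lambda_{\min}(M)$ for almost every $M\succ0$, and $M\to I_d$ gives $\alpha^2\ge2$.
\end{proof}

\subsection{A matching algorithm}

We now turn~\eqref{eq:block} into a method. The obvious way to compute a Gram matrix is to hold $s-1$ columns and pass the others through the last register. This gives $s-1$ new entries per evaluation, while the lower bound allows $s$. For two registers it loses a factor of two. To recover the loss, we perturb the passing vectors so that their norms carry new information as well.

\begin{lemma}\label{lem:gram}
Let $s\ge2$ and $B\in\RR^{m\times b}$. A deterministic method with $s$ registers can compute $G=B^*B$ with at most $\frac{b(b+1)}{2s}+2b$ evaluations of $B$.
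\end{lemma}
\begin{proof}
Set $p=s-1$, $c_j=(b-jp)_+$ and $n_j=c_1+\dots+c_j$, with $n_0=0$. Let $q\ge1$ be the smallest index with $n_q\ge\binom{c_q+1}{2}$. The space $W=\Span\{e_i\mid qp<i\le b\}$ has dimension $c_q$. Choose $n_q$ vectors $z_{j,i}\in W$, indexed by $1\le j\le q$ and $jp<i\le b$, such that
\begin{enumerate}
\item[(a)] for each $j$, the vectors $z_{j,i}$ with $i>qp$ form a basis of $W$;
\item[(b)] the matrices $z_{j,i}z_{j,i}^*$ span the symmetric matrices on $W$.
\end{enumerate}
A generic choice has both properties. For (b), note that the space in question is spanned by matrices $zz^*$ and has dimension at most $n_q$. Put $x_{j,i}=e_i+z_{j,i}$ for $i\le qp$ and $x_{j,i}=z_{j,i}$ for $i>qp$.

In round $j=1,\dots,q$ we load the vectors $Be_t$ with $(j-1)p<t\le\min(jp,b)$ and read their Gram matrix. Then we pass the vectors $Bx_{j,i}$ through the last register and read their norms and their inner products with the loaded vectors. By (a), the $x_{j,i}$ of this round form a basis of $\Span\{e_i\mid jp<i\le b\}$. Hence, after all rounds, we know every entry of $G$ that has an index at most $qp$. The norms now give all numbers $\scp{z_{j,i}}{Gz_{j,i}}$, because for $i\le qp$
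\[
\norm{Bx_{j,i}}^2=G_{ii}+2\scp{e_i}{Gz_{j,i}}+\scp{z_{j,i}}{Gz_{j,i}}
\]
and the first two terms are known. By (b), this determines the rest of $G$.

We have used at most $b+n_q\le2b+n_{q-1}$ evaluations. Among the $\binom{b+1}2$ pairs $t\le i$, there are $pn_{q-1}$ with $(j-1)p<t\le jp<i$ for some $j<q$, and $\binom{c_{q-1}+1}{2}$ others with $t>(q-1)p$. By the choice of $q$,
\[
sn_{q-1}\le pn_{q-1}+\binom{c_{q-1}+1}{2}\le\binom{b+1}{2}.\qedhere
\]
\end{proof}

\begin{algorithm}[htb]
\caption{Adjoint free upper bound by blocks}\label{alg:block}
\begin{algorithmic}[1]
\State Input: $k\in\{1,\dots,d\}$ and an orthogonal matrix $O\in\RR^{d\times d}$.
\State Split $O=[O_1,\dots,O_k]$ into blocks of $b_j\in\{\lfloor d/k\rfloor,\lceil d/k\rceil\}$ columns.
\For{$j=1,\dots,k$}
\State Compute $G_j=(AO_j)^*AO_j$ as in Lemma~\ref{lem:gram}.
\EndFor
\State \textbf{return} $U=\big(\sum_{j=1}^k\norm{G_j}\big)^{1/2}$
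\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
With $s\ge2$ registers, Algorithm~\ref{alg:block} makes at most $\frac{d^2}{2sk}+3d$ evaluations and returns $U$ with $\norm{A}\le U\le\sqrt k\,\norm{A}$.
\end{theorem}
\begin{proof}
The bounds for $U$ are~\eqref{eq:block} applied to $AO$. Since $\sum_jb_j=d$ and $b_j\le d/k+1$, Lemma~\ref{lem:gram} gives at most $\frac{d(d/k+2)}{2s}+2d$ evaluations.
\end{proof}

Take $O=I_d$ and $k=\lfloor\alpha^2\rfloor$. The algorithm is then deterministic and matches Corollary~\ref{cor:worst} up to a constant factor for all $1\le\alpha\le\sqrt d$. If $\alpha^2$ is an integer or less than $2$, the two bounds differ by at most $4d$.

Algorithm~\ref{alg:block} keeps few output vectors, but it stores whole Gram matrices. This can be avoided at the price of a constant factor. For $s=2$, the following method has the storage requirement $\bigO(\max(m,d))$ asked for in~\cite{BLSW}.

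\begin{proposition}\label{prop:storage}
Let $s\ge2$ and $1<\alpha\le\sqrt d$. There is a safe method with $s$ registers that stores $\bigO(s\max(m,d))$ real numbers in total, makes at most $\frac{4d^2}{s\alpha^2}+5d$ evaluations, and satisfies $U\le\alpha\norm{A}$ almost surely for every $A$.
\end{proposition}
\begin{proof}
Set $p=s-1\ge s/2$, $k=\lceil\alpha^2\rceil-1\ge\alpha^2/2$ and $\eta=\alpha^2-k>0$. With $d$ evaluations we find $\mu=\max_i\norm{Ae_i}^2\le\norm{A}^2$. If $\mu=0$, we return $0$. Otherwise we draw $\xi$ uniformly from $(0,\eta\mu/(8k))$, split the columns of $A$ into $k$ blocks as in Algorithm~\ref{alg:block}, and treat one block at a time.

If a block has $b\le s$ columns, we compute its Gram matrix with $b$ evaluations. Otherwise let $q=\lceil b/p\rceil$, pad the block with zero columns to $qp$ columns, and let $G$ be its Gram matrix. Let $J$ be block tridiagonal with $q$ diagonal blocks $2I_p$ and off-diagonal blocks $I_p$, so that $0\preceq J\preceq4I$. Put $\tilde G=G+\xi J$ and $V_1=[e_1,\dots,e_p]$. The determinant of
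\[
[V_1,\tilde GV_1,\dots,\tilde G^{q-1}V_1]
\]
is a polynomial in $\xi$ with leading coefficient $\det[V_1,JV_1,\dots,J^{q-1}V_1]=1$, so it is nonzero almost surely. In this case the block Lanczos recurrence~\cite[Sec.~10.3]{GVL} started at $V_1$ runs for $q$ steps without breakdown and produces a block tridiagonal matrix that is orthogonally similar to $\tilde G$. If it breaks down, we return $\infty$.

The three-term recurrence and the block tridiagonal matrix take $\bigO(bp)$ numbers. Each step needs one product $GV$, where $V$ has $p$ columns. We obtain it by loading the images of these columns and passing the $b$ columns of the block through the last register. This takes $q(p+b)\le b^2/p+3b$ evaluations per block, and at most $d^2/(pk)+5d$ overall.

For each block, bisection with block Cholesky factorizations gives an upper bound for the largest eigenvalue of the computed matrix with error at most $\eta\mu/(2k)$, within the same storage. Let $U^2$ be the sum of these bounds. Since $G\preceq\tilde G\preceq G+4\xi I$, we get from~\eqref{eq:block}
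\[
\norm{A}^2\le U^2\le k\norm{A}^2+\eta\mu\le\alpha^2\norm{A}^2.\qedhere
\]
\end{proof}

\subsection{Rates for a prescribed spectrum}\label{sec:spectrum}

In the worst case above, all singular values are nearly equal. If they decay, Algorithm~\ref{alg:block} does better in a random basis, and its output is governed by $\sqrt d\,\fro{A}$. This quantity can be much larger than the nuclear norm in Theorem~\ref{thm:instance}. We now show that the difference is unavoidable for a method that does not know the singular vectors. The idea is to apply Theorem~\ref{thm:turan} to the conditional mean of $A^*A$ given the measurements.

\begin{theorem}\label{thm:spectrum}
There is an absolute constant $C$ such that the following holds.
\begin{enumerate}
\item[(i)] Let $s\ge2$ and $T\ge4d$. Algorithm~\ref{alg:block} with $k=\lceil d^2/(2s(T-3d))\rceil$ and a Haar distributed $O$ is safe, makes at most $T$ evaluations, and satisfies for every $A$
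\[
(\EE U^2)^{1/2}\le\sqrt{\frac{d}{2s(T-3d)}}\,\fro{A}+6\norm{A}.
\]
\item[(ii)] Let $m\ge d\ge2$, $A_0\in\RR^{m\times d}$ and $0<\varepsilon\le1$. For every almost surely safe method with $s$ registers and $T$ evaluations there is an input $A$ with $|\sigma_i(A)-\sigma_i(A_0)|\le\varepsilon\norm{A_0}$ for all $i$, on which
\[
(\EE U^2)^{1/2}\ge\sqrt{\frac{d}{2sT+d}}\,\fro{A_0}-C\norm{A_0}\sqrt{\log(d/\varepsilon)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $1\le k\le d$, and Theorem~\ref{thm:upper} gives safety and the number of evaluations. By Lemma~\ref{lem:haar} in the appendix and the triangle inequality in $\RR^k$,
\[
(\EE U^2)^{1/2}\le\Big(\frac1d\sum_{j=1}^k\big(\fro{A}+5\sqrt{b_j}\,\norm{A}\big)^2\Big)^{1/2}\le\sqrt{\frac kd}\,\fro{A}+5\norm{A}.
\]
The rounding in $k$ adds at most $\fro{A}/\sqrt d\le\norm{A}$.

(ii) We may assume $\norm{A_0}=1$. Let $\Sigma=\diag(\sigma_i(A_0))$ and $\rho=\varepsilon^2/2$. Draw $O$ from the Haar measure on $SO(d)$ and, independently, $W$ uniformly from the open unit ball of $(\cS^d,\fro{\cdot})$. Set
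\[
M\coloneqq O\Sigma^2O^*+\rho(I_d+W).
\]
Then $O\Sigma^2O^*\prec M\preceq O\Sigma^2O^*+\varepsilon^2I_d$, so every $A$ with $A^*A=M$ has admissible singular values. We use the scheme of length $\ell\le sT$ from Lemma~\ref{lem:reduction} and fix a seed for which Lemma~\ref{lem:as} holds. Since $M$ has a density, $U^2\ge\vartheta_{L(y)}(M)$ almost surely.

\emph{Step 1: The conditional mean.}
The matrix $\bar M\coloneqq\EE[M\mid y]$ is positive definite and lies in $\cE(y)$. Hence $\cC_{L(y)}(\bar M)=\cC_{L(y)}(M)$, and Theorem~\ref{thm:turan} gives $U^2\ge(\tr\bar M^{1/2})^2/(2\ell+d)$. Define
\[
\tau\coloneqq\tfrac1d\tr\bar M^{1/2},\qquad H(y)\coloneqq\big(2I_d-\bar M^{1/2}/\tau\big)_+ .
\]
Then $0\preceq H(y)\preceq2I_d$ and $\tr H(y)\ge d$. We set $H(y)=I_d$ wherever $\bar M$ is undefined, so that these bounds hold for all $y\in\RR^\ell$. Since $x^2(2-x/\tau)_+\le\tau x$ for $x\ge0$, we have $\scp{\bar M}{H(y)}\le(\tr\bar M^{1/2})^2/d$. With $f_y(O)\coloneqq\fro{H(y)^{1/2}O\Sigma}$ it follows that
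\begin{equation}\label{eq:mean}
\frac{2\ell+d}{d}\,\EE U^2\ge\EE\scp{\bar M}{H(y)}=\EE\scp{M}{H(y)}\ge\EE f_y(O)^2 .
\end{equation}

\emph{Step 2: A fixed value of $y$.}
Let $\EE_O$ denote integration over the Haar measure with $y$ held fixed. The function $f_y$ is $\sqrt2$-Lipschitz for the Frobenius norm, and
\[
\EE_Of_y^2=\tfrac1d\tr H(y)\tr\Sigma^2\ge\fro{A_0}^2 .
\]
For a $1$-Lipschitz function $f$ on $SO(d)$, the subgaussian norm of $f-\EE f$ is $\bigO(d^{-1/2})$ \cite[Thm.~5.2.7]{Vershynin}. In particular, $(\EE_Of_y^2)^{1/2}-\EE_Of_y=\bigO(d^{-1/2})$. Thus there is an absolute constant $c>0$ such that $\Delta(O,y)\coloneqq(\fro{A_0}-f_y(O))_+$ satisfies
\begin{equation}\label{eq:subgauss}
\EE_O\exp\big(cd\,\Delta(O,y)^2\big)\le2\qquad\text{for every }y\in\RR^\ell .
\end{equation}

\emph{Step 3: The observed value of $y$.}
Let $\kappa_n$ be the volume of the unit ball in $\RR^n$. This ball contains a double cone over the unit ball in $\RR^{n-1}$, so $\kappa_{n-1}/\kappa_n\le n/2$. Given $O$, the matrix $M$ is uniform on a ball of radius $\rho$. By~\eqref{eq:slicing}, the conditional density of $y$ is at most
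\[
\frac{\kappa_{N-\ell}\,\rho^{N-\ell}}{\kappa_N\,\rho^N}\le\Big(\frac{N}{\varepsilon^2}\Big)^{\ell}.
\]
Moreover, $|y_t|\le\fro{M}\le2\sqrt d$ for all $t$. Integrating~\eqref{eq:subgauss} over this cube, we get for the joint law of $O$ and $y$
\[
\EE\exp(cd\,\Delta^2)\le2\big(4N\sqrt d/\varepsilon^2\big)^\ell .
\]
Jensen's inequality yields $\EE\Delta^2\le C^2\ell\log(d/\varepsilon)/d$. Since $f_y(O)+\Delta\ge\fro{A_0}$, we conclude from~\eqref{eq:mean} that
\[
(\EE U^2)^{1/2}\ge\sqrt{\frac{d}{2\ell+d}}\Big(\fro{A_0}-C\sqrt{\frac{\ell\log(d/\varepsilon)}{d}}\Big).
\]
The right-hand side is at least the claimed bound. This holds for almost every seed, so it also holds when we average over the seed. By Fubini's theorem, the claimed bound is then valid for some fixed $M$.
\end{proof}

\section{Examples}

\subsection{Theorem~\ref{thm:turan} can hold with equality}

For $M=I_d$ the theorem states that $\vartheta_L(I_d)\ge d(d+2)/(2\dim L+d)$. Both sides equal $d$ for $L=\RR I_d$, and both equal $1$ for $L=\cS^d$. For an intermediate case, let $d$ be even, let $J$ be orthogonal with $J^2=-I_d$, and let $L$ consist of the symmetric matrices that commute with $J$. These are the Hermitian matrices on $\mathbb{C}^{d/2}$, so $\dim L=d^2/4$ and the lower bound is $2$. The orthogonal projection onto $L$ is $X\mapsto\frac12(X+J^*XJ)$. Hence every $X\in\cC_L(I_d)$ satisfies $X\preceq X+J^*XJ=2I_d$, and equality holds again.

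\subsection{The nuclear norm is the right quantity for every matrix}

If the measurements may be tailored to $A$, then Theorem~\ref{thm:turan} has the correct leading term for every spectrum.

\begin{proposition}\label{prop:tight}
For every $A\ne0$ and every $\ell>d$ there is a subspace $L\subset\cS^d$ with $\dim L\le\ell$ and
\[
\vartheta_L(A^*A)\le\frac{\nuc{A}^2}{2(\ell-d)}+3\norm{A}^2 .
\]
\end{proposition}
\begin{proof}
We work in a basis in which $A^*A=\diag(\sigma_i^2)$. Put $\nu=\nuc{A}$ and define $\beta>0$ by $\beta\nu+\beta^2\sigma_1^2=2(\ell-d)$. Cut $1,\dots,d$ into consecutive blocks as follows. If the $j$-th block starts at the singular value $\tau_j$, its size is $b_j=\lfloor\beta\tau_j\rfloor+1$, except that the last block $j=k$ may be shorter. With $\tau_{k+1}=0$ we have
\[
\sum_jb_j\tau_j\le\nu+\sum_j(b_j-1)(\tau_j-\tau_{j+1})\le\nu+\beta\sigma_1^2 .
\]
The space $L$ of symmetric block diagonal matrices therefore has dimension
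\[
d+\frac12\sum_jb_j(b_j-1)\le d+\frac\beta2\sum_jb_j\tau_j\le\ell.
\]
Every $X\in\cC_L(A^*A)$ has the same diagonal blocks as $A^*A$. We apply~\eqref{eq:block} to $X^{1/2}$ and use $\tau_j\le b_j/\beta$ for $j<k$ to get
\[
\norm{X}\le\sum_j\tau_j^2\le\frac1\beta\sum_jb_j\tau_j+\sigma_1^2\le\frac\nu\beta+2\sigma_1^2 .
\]
Finally, $x=\nu/\beta$ satisfies $\frac{\nu^2}{2(\ell-d)}=\frac{x^2}{x+\sigma_1^2}\ge x-\sigma_1^2$.
\end{proof}

For instance, let $A$ be an orthogonal projection of rank $r$. Then $d+r^2$ tailored measurements prove $\norm{A}\le2$. In contrast, Theorem~\ref{thm:spectrum}(ii) shows that an almost surely safe method needs $2sT+d=\Omega(dr/\log d)$ to reach $\EE U^2\le4$ on all operators whose singular values are within $1/d$ of those of $A$.

\subsection{Random search and power iteration}

The random search of~\cite{BLSW} holds the images of the iterate and of the search direction, and it can update the former by a linear combination. So $n$ iterations fit our model with $s=2$ and $T=n+1$. By Theorem~\ref{thm:instance}, any safe bound computed from the entire history of the iteration obeys
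\[
U\ge\frac{\nuc{A}}{\sqrt{4n+4+d}},
\]
however the directions and stepsizes are modified. A square Gaussian matrix has $\nuc{A}\sim\frac{8}{3\pi}d^{3/2}$ by the quarter circle law, and $\norm{A}\sim2\sqrt d$. For the budget $n=20d$ used in the experiments of~\cite{BLSW}, the ratio $U/\norm{A}$ is therefore at least $(\frac{4}{27\pi}-o(1))\sqrt d$ as $d\to\infty$.

A positive failure probability $\delta$ changes the picture. With two registers, $d+1$ evaluations give all entries $\scp{Ae_i}{Av}$ of $A^*Av$. For $d\ge3$, a uniformly random unit vector $v$ has a component of size at least $\delta/\sqrt d$ along a fixed leading singular vector with probability at least $1-\delta$. On this event,
\[
U=2\norm{(A^*A)^qv}^{1/(2q)},\qquad q=\lceil\log_4(\sqrt d/\delta)\rceil,
\]
lies between $\norm{A}$ and $2\norm{A}$. For images with $d=512^2$ pixels and $\delta=10^{-12}$, this takes fewer than $7\cdot10^6$ evaluations. For $\delta=0$ and $m\ge d$, Corollary~\ref{cor:worst} shows that two registers need more than $4\cdot10^9$ evaluations for the same factor in the worst case.

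\section{Conclusion and outlook}

Forward evaluations, inner products and two output vectors suffice to approach $\norm{A}$ from below almost surely. With the same means and $m\ge d$, an almost surely valid upper bound within a fixed factor takes quadratically many evaluations in the worst case. With $s\ge2$ output vectors and a factor $\alpha\le\sqrt d$, the cost is of order $d+d^2/(s\alpha^2)$, and splitting the columns into blocks is optimal.

The leading constant remains open when $\alpha^2>2$ is not an integer. Our lower bound has $\alpha^2$ where the upper bound has $\lfloor\alpha^2\rfloor$. For measurements of single entries, Tur\'an's theorem shows that the integer part is correct, but general measurements might do better. We also do not know whether the perturbation $\varepsilon$ and the logarithm in Theorem~\ref{thm:spectrum}(ii) can be removed.

Finally, a method that sees the coordinates of $Av$ has further options. For example, it can compute the largest absolute row and column sums with $d$ evaluations, and their product bounds $\norm{A}^2$. Theorem~\ref{thm:instance} does not extend to such methods. It would be interesting to know whether they can also beat Corollary~\ref{cor:worst} with $\bigO(\max(m,d))$ stored numbers of moderate precision.

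\appendix

\section{Appendix}

\begin{lemma}\label{lem:haar}
Let $V$ consist of $b\ge1$ columns of a Haar distributed orthogonal $d\times d$ matrix. Then for every $A\in\RR^{m\times d}$
\[
(\EE\norm{AV}^2)^{1/2}\le\frac{\fro{A}+5\sqrt b\,\norm{A}}{\sqrt d}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma\in\RR^{d\times b}$ have independent standard normal entries. Gordon's inequality states that $\EE\norm{A\Gamma}\le\fro{A}+\sqrt b\,\norm{A}$, see~\cite[Prop.~10.1]{HMT}. By the Gaussian Poincar\'e inequality, the variance of $\norm{A\Gamma}$ is at most $\norm{A}^2$. Hence
\[
(\EE\norm{A\Gamma}^2)^{1/2}\le\fro{A}+2\sqrt b\,\norm{A}.
\]
We may realize $V$ by the polar decomposition $\Gamma=VP$. By orthogonal invariance, $V$ and $P=(\Gamma^*\Gamma)^{1/2}$ are independent and $\EE P=\gamma I_b$ for some $\gamma>0$. Jensen's inequality, conditionally on $V$, gives $\gamma^2\EE\norm{AV}^2\le\EE\norm{A\Gamma}^2$.

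A uniformly chosen eigenvalue $\lambda$ of $\Gamma^*\Gamma$ has $\EE\lambda^{1/2}=\gamma$, $\EE\lambda=d$ and $\EE\lambda^2=d(d+b+1)$. H\"older's inequality $(\EE\lambda)^3\le(\EE\lambda^{1/2})^2\,\EE\lambda^2$ shows that $\gamma^2\ge d^2/(d+b+1)$. Therefore
\begin{align*}
(d\,\EE\norm{AV}^2)^{1/2}&\le\sqrt{1+2b/d}\,\big(\fro{A}+2\sqrt b\,\norm{A}\big)\\
&\le\fro{A}+\sqrt{2b/d}\,\fro{A}+2\sqrt{3b}\,\norm{A}.
\end{align*}
The claim follows from $\fro{A}\le\sqrt d\,\norm{A}$ and $\sqrt2+2\sqrt3<5$.
\end{proof}

\end{document}
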